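\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Conjugate priors and the roots of a natural exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} Hamza and Hassairi attached to a real natural exponential family (NEF) and to a number $\beta$ two families of conjugate priors, and characterized the cubic NEFs by the existence of a $\beta$ for which these families match. On $\R^d$ with $d\ge2$, one vector $\beta$ is no longer enough. We ask how many there can be. Counting complex and infinite values with their multiplicities, we prove that a NEF on $\R^d$ has exactly $d+2$ of them if it is simple cubic, and at most $d-1$ otherwise. We also determine all the possible patterns of multiplicities. In particular, if the families of (possibly improper) priors match for $d$ values of $\beta$, then the NEF is simple cubic. This threshold is sharp in a strong sense. For $d\ge2$ we construct an infinite-dimensional set of steep, infinitely divisible NEFs which have exactly $d-1$ values, all real, and which share the same generalized variance function.

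\medskip
\noindent{\it Keywords:} natural exponential family, conjugate prior, simple cubic variance function, generalized variance, Monge--Amp\`ere equation.}

\section{Introduction and preliminaries}

We start by fixing the notation. Let $\mu$ be a positive measure on $\R^d$, not carried by an affine hyperplane, whose Laplace transform is finite on a set with nonempty interior $\Theta$. Its cumulant function
$$k(\theta)=\log\int e^{\langle\theta,x\rangle}\mu(dx)$$
is analytic and strictly convex on $\Theta$. The laws $e^{\langle\theta,x\rangle-k(\theta)}\mu(dx)$, $\theta\in\Theta$, form the natural exponential family (NEF) $F=F(\mu)$. The mean $m=k'(\theta)$ ranges over a connected open set $M_F$, and we treat $\theta$ and $m$ as two coordinate systems on $F$. The variance function is $V(m)=k''(\theta)$, and $\det V(m)$ is the generalized variance function. The family is steep if $|k'|$ tends to infinity at the boundary of $\Theta$.

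The real NEFs for which $V$ is a polynomial of degree at most two were found by Morris \cite{Mo}, and those of degree three by Letac and Mora \cite{LM}. A NEF on $\R^d$ is \emph{simple quadratic} if $V(m)-\alpha\, m\otimes m$ is affine for some real $\alpha$. These families were classified by Casalis \cite{Ca}. Her list contains the multinomial and Poisson--Gaussian cumulant functions
$$\log\Big(1+\sum_{i\le d}e^{\theta_i}\Big),\qquad \sum_{i\le s}e^{\theta_i}+\frac12\sum_{i>s}\theta_i^2 .$$
In dimension $r$ it also contains $-\lambda\log\Delta$, where $\lambda>0$ is arbitrary and $\Delta$ is one of
\begin{equation}\label{Delta}
1-\sum_{i\le r}e^{\theta_i},\qquad \cos\theta_r-\sum_{i<r}e^{\theta_i},\qquad
-\theta_r-\frac12\sum_{s<i<r}\theta_i^2-\sum_{i\le s}e^{\theta_i}\quad(0\le s<r).
\end{equation}
The second of these gives the hyperbolic type.

Hassairi \cite{Ha} obtained the \emph{simple cubic} NEFs by letting $GL(\R^{d+1})$ act on the simple quadratic ones. By Hassairi and Letac \cite[Theorem 3.3]{HL}, $F$ is simple cubic if and only if an affine automorphism of $\R^{d+1}$ maps an open piece of the graph of $k$ into the graph of a simple quadratic cumulant function. The entries of $V$ are then polynomials of degree at most three. A characterization of this class by orthogonality properties of polynomials is given in \cite{HZ}.

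We now turn to priors. Let $\ell$ be a real affine function which is positive somewhere on $M_F$. On the set where $\ell(m)>0$, consider
\begin{align*}
\Pi^\ell&=\big\{C\,\ell(m)\,e^{\langle x,\theta\rangle-tk(\theta)}\,d\theta\ ;\ C>0,\ (x,t)\in\R^{d+1}\big\},\\
\widetilde\Pi^\ell&=\big\{C\,\ell(m)^{-d-1}e^{\langle x,\theta\rangle-tk(\theta)}\,dm\ ;\ C>0,\ (x,t)\in\R^{d+1}\big\}.
\end{align*}
Improper priors are allowed, so that no condition on the hyperparameters is needed. We say that the priors \emph{match} for $\ell$ when $k'(\Pi^\ell)=\widetilde\Pi^\ell$.

For $\ell=1$ these are the priors of Diaconis and Ylvisaker \cite{DY} and of Consonni and Veronese \cite{CV}, and on the line they match exactly for the quadratic NEFs \cite{CV}. For $d=1$ and $\ell=1+\beta m$ they are the families $\Pi^\beta$ and $\widetilde\Pi^\beta$ of Hamza and Hassairi \cite{HH2}, who characterized the real cubic NEFs by matching for some $\beta$. In any dimension, matching amounts to the Monge--Amp\`ere equation
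\begin{equation}\label{MA}
\det V(m)=\ell(m)^{d+2}\exp\big(\langle a,\theta\rangle+b\,k(\theta)+c\big).
\end{equation}
The same authors proved in \cite{HH1} that simple cubic NEFs satisfy such an equation. Their converse is limited to $d=1$, and it has to be, since the Wishart families also satisfy (\ref{MA}) with $\ell=1$ \cite{Ca}.

These results concern the existence of one $\beta$. The question studied here, which we have not seen raised, is \emph{how many there are}. We work with $\ell$ up to a constant factor, so that a function $\ell$ with $\ell(0)=0$ plays the role of an infinite $\beta$. We call the solutions $\ell$ of (\ref{MA}) the \emph{roots} of $F$. They are the zeros of a system of polynomials, so one can speak of complex roots, of multiplicities, and of the total number $n(F)$ of roots. For an arbitrary NEF on $\R^d$ we prove that
$$n(F)=d+2\ \text{ if $F$ is simple cubic},\qquad n(F)\le d-1\ \text{ otherwise}.$$
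Thus $d$ roots force a NEF to be simple cubic, and the characterization in \cite{HH2} is the case $d=1$. We also show that, as for a real cubic polynomial, the roots are real and simple, except possibly for one multiple real root or one pair of simple conjugate roots.

Section 3 shows that these statements cannot be improved. Every pattern of roots that they allow occurs. Moreover, for $d\ge2$, there are NEFs with $d-1$ distinct real roots which depend on an arbitrary small holomorphic function. In the plane, these are infinitely divisible solutions of $\det V=\ell^4$ with $\ell=m_1$. For $\ell=1$ the same equation has only Gaussian solutions among infinitely divisible NEFs, by a theorem of Kokonendji and Masmoudi \cite{KM}.

Some of the ideas come from geometry, although no result from that field is used. The action of $GL(\R^{d+1})$ corresponds to the toric CR twist of Apostolov and Calderbank \cite{AC}, and the tensor $W$ below is a form of the Bochner tensor. Our Lorentzian space $H$ is modelled on the description of CR--Einstein structures by parallel tractors \cite{CG}. The principle that several Einstein metrics in one conformal class restrict the curvature goes back to Brinkmann \cite{Br}. The parametrization of solutions of $\det\varphi''=1$ in the plane by holomorphic functions, which underlies Section 3, is classical \cite{Jo}. The difficulty there is to obtain positive measures.

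\section{Main results}

In this section $F$ is any NEF on $\R^d$; neither regularity nor steepness is assumed. Put $\rho=(\det V)^{1/(d+2)}$.

Let $B$ be a finite-dimensional commutative real algebra with unit. A \emph{$B$-root} of $F$ is an affine map $\ell:\R^d\to B$ such that
\begin{equation}\label{root}
\ell(m)=c\,\rho(m)\exp\big(\langle a,\theta\rangle+b\,k(\theta)\big),\qquad m\in M_F,
\end{equation}
for some $a\in B^d$, $b\in B$ and some invertible $c\in B$. We identify two $B$-roots which differ by an invertible constant factor. Since $1,\theta_1,\dots,\theta_d,k$ are linearly independent, $\ell$ determines $a$ and $b$. A \emph{root} is a $\C$-root and a \emph{real root} is an $\R$-root. The other algebras serve to record multiplicities.

We first state the Bayesian meaning of real roots, which is essentially \cite[Theorem 2.1]{HH1}.

\begin{prop}\label{bayes}
Let $\ell$ be a real affine function, positive somewhere on $M_F$. The priors match for $\ell$ if and only if $\ell$ is a root of $F$.
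\end{prop}

\begin{proof}
The image by $k'$ of $\ell\, e^{\langle x,\theta\rangle-tk}d\theta$ is $\ell\rho^{-d-2}e^{\langle x,\theta\rangle-tk}dm$. Hence the priors match if and only if $\ell/\rho$ is the exponential of an affine function of $(\theta,k)$ on $\{\ell>0\}$. By analyticity, such an identity extends to $M_F$.
\end{proof}

Choose a base point in $M_F$. After an affine change of the observation and a change of generating measure, this point is $m=0$ and
\begin{equation}\label{norm}
k(0)=0,\qquad k'(0)=0,\qquad k''(0)=I .
\end{equation}
We write $\partial_i=\partial/\partial m_i$ and sum over repeated indices, so that $\partial/\partial\theta_i=V_{ij}\partial_j$. Set
$$\omega_i=\frac{\partial\log\rho}{\partial\theta_i}=\frac{\partial_jV_{ij}}{d+2}.$$
The second equality follows from the formula for the derivative of a determinant and the symmetry of $k'''$.

A $B$-root has a unique representative $\ell=1+\langle\beta,m\rangle$. Differentiating (\ref{root}) with respect to $\theta$ shows that (\ref{root}) is equivalent to the vanishing on $M_F$ of
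$$R_i(m)=V_{ij}(m)\beta_j-\ell(m)\big(\omega_i(m)+a_i+b\,m_i\big).$$
At $m=0$ this gives $a=\beta-\omega(0)$, and we substitute this value from now on. Each $R_i(m)$ is then a polynomial of degree at most two in $(\beta,b)$. Let $J$ be the ideal generated by all these polynomials, and define
$$A=\R[\beta_1,\dots,\beta_d,b]/J,\qquad n(F)=\dim A .$$
By construction, the $B$-roots correspond to the homomorphisms $A\to B$. The derivatives of $R_i$ with respect to $m$ also lie in $J$, because $R_i(m)$ stays in a finite-dimensional subspace of $J$.

To compute these derivatives we introduce
$$P_{ip}=\partial_p\omega_i,\qquad \sigma=\frac{P_{ii}}{d+1},\qquad \sigma_p=\partial_p\sigma,\qquad S=P-\frac\sigma2 I,\qquad T_{ijp}=\partial_pV_{ij}(0),$$
and
\begin{align*}
W_{ijpq}&=\partial_p\partial_qV_{ij}-\delta_{ip}S_{jq}-\delta_{iq}S_{jp}-\delta_{jp}S_{iq}-\delta_{jq}S_{ip},\\
Y_{ipq}&=\partial_p\partial_q\omega_i-\delta_{ip}\sigma_q-\delta_{iq}\sigma_p,\\
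Z_q&=\beta_jP_{jq}-(\sigma+b)\beta_q-\ell\sigma_q .
\end{align*}
Under affine changes of the observation, $W$ is a tensor, contravariant in $i,j$ and covariant in $p,q$. By (\ref{norm}), $T=k'''(0)$ and $P(0)$ is the Hessian of $\log\rho$ in $\theta$ at $0$, so both are symmetric.

\begin{lemma}\label{ident}
On $M_F$ we have the identities
\begin{gather}
W_{ijiq}=0,\qquad Y_{iiq}=0,\qquad \partial_jW_{ijpq}=d\,Y_{ipq},\label{tr}\\
\partial_p\partial_qR_i=W_{ijpq}\beta_j-\ell Y_{ipq}+\delta_{ip}Z_q+\delta_{iq}Z_p,\label{R2}\\
\partial_pZ_q=\beta_jY_{jpq}-\ell\,\partial_p\sigma_q,\label{Z1}
\end{gather}
the last two between polynomials in $(\beta,b)$. At the base point, with subscripts on $k$ and $\log\rho$ denoting derivatives in $\theta$,
\begin{equation}\label{sym}
k_{ijpq}=T_{ijr}T_{pqr}+\partial_p\partial_qV_{ij},\qquad
(\log\rho)_{ijp}=T_{jpr}P_{ir}+\partial_j\partial_p\omega_i .
\end{equation}
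\end{lemma}

\begin{proof}
The identities (\ref{tr}) follow from
\begin{gather*}
\partial_jV_{ij}=(d+2)\omega_i,\qquad \partial_i\omega_i=(d+1)\sigma,\qquad S_{ii}=\tfrac{d+2}{2}\sigma,\\
\partial_jS_{jq}=(d+\tfrac12)\sigma_q,\qquad \partial_pS_{iq}=\partial_p\partial_q\omega_i-\tfrac12\delta_{iq}\sigma_p .
\end{gather*}
Next,
$$\partial_p\partial_qR_i=\beta_j\,\partial_p\partial_qV_{ij}-\beta_p(P_{iq}+b\delta_{iq})-\beta_q(P_{ip}+b\delta_{ip})-\ell\,\partial_p\partial_q\omega_i,$$
and inserting the definitions of $W$ and $Y$ gives (\ref{R2}). Formula (\ref{Z1}) is a direct differentiation. For (\ref{sym}), differentiate $k_{ijp}=V_{pr}\partial_rV_{ij}$ and $(\log\rho)_{ij}=V_{jr}\partial_r\omega_i$ at $0$.
\end{proof}

The relation $\partial_jR_i(0)=0$ and the trace of (\ref{R2}) over $i=p$ show that, in $A$, $Z_q$ vanishes on $M_F$ and
\begin{equation}\label{table}
\beta_i\beta_j=T_{ijp}\beta_p-P_{ij}-\delta_{ij}b,\qquad
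\beta_i\,b=P_{ip}\beta_p-\sigma\beta_i-\sigma_i .
\end{equation}
Here the coefficients are evaluated at $0$.

\begin{prop}\label{inv}
The algebra $A$ is generated by $\beta_1,\dots,\beta_d$ and is spanned by $1,\beta_1,\dots,\beta_d,b$. In particular $n(F)\le d+2$. If an affine automorphism of $\R^{d+1}$ identifies open pieces of the graphs of two cumulant functions, then their algebras are isomorphic. In particular $A$ does not depend on the normalization (\ref{norm}).
\end{prop}

\begin{proof}
By (\ref{table}), $b$ is a polynomial in the $\beta_i$, and the span of $1,\beta_1,\dots,\beta_d,b$ is stable under multiplication by each $\beta_i$. This proves the first assertion.

Let $x(s)$ be a local parametrization of the graph of $k$, with partial derivatives $x_i$ and $x_{ij}$. For $e\in\R^{d+1}$ put $D(e)=\det(x_1,\dots,x_d,e)$, and consider the space of functions
$$D(e)\,\big|\det\big(D(x_{ij})\big)\big|^{-1/(d+2)},\qquad e\in\R^{d+1}.$$
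A change of parameter multiplies $D$ by its Jacobian, and $\det(D(x_{ij}))$ by the power $d+2$ of this Jacobian. An affine automorphism only introduces constant factors and a linear change of $e$. So the space is an affine invariant of the graph. For $s=\theta$ it is the space of the functions $\ell/\rho$ with $\ell$ affine.

Equation (\ref{root}) says that $\ell/\rho$ is, up to a constant, the exponential of a linear function on $\R^{d+1}$. By analyticity it suffices to check it on an open piece of the graph. The two NEFs therefore have the same $B$-roots, compatibly with homomorphisms between algebras $B$. Taking for $B$ each of their two algebras, we obtain mutually inverse homomorphisms.
\end{proof}

The \emph{multiplicity} of a root is the dimension of the corresponding local factor of $A\otimes\C$. Thus $n(F)$ is the number of roots counted with multiplicities. For example, let $d=1$ and $V=1+v_1m+v_2m^2+v_3m^3$. Eliminating $b$ from (\ref{table}) gives $\beta^3V(-1/\beta)=0$, which explains the word ``root''.

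\begin{theorem}\label{nature}
The roots of a NEF on $\R^d$ are real and simple, with the possible exception of either one multiple real root or one pair of simple complex conjugate roots.
\end{theorem}

\begin{proof}
Let $H$ be a real vector space with basis $e_0,e_1,\dots,e_d,e_*$. With coefficients evaluated at $0$ and $1\le i,j\le d$, define operators $L_i$ by
\begin{equation}\label{L}
L_ie_0=e_i,\qquad L_ie_j=T_{ijp}e_p-P_{ij}e_0-\delta_{ij}e_*,\qquad
L_ie_*=P_{ip}e_p-\sigma e_i-\sigma_ie_0 .
\end{equation}
Define a symmetric bilinear form on $H$ by
$$[e_i,e_j]=\delta_{ij},\qquad [e_0,e_*]=-1,\qquad [e_*,e_*]=\sigma,$$
the other products being zero. Its signature is $(d+1,1)$. Each $L_i$ is self-adjoint, because $[L_ie_j,e_p]=T_{ijp}$ and
\begin{gather*}
[L_ie_j,e_0]=\delta_{ij}=[e_j,L_ie_0],\qquad [L_ie_*,e_0]=0=[e_*,L_ie_0],\\
[L_ie_j,e_*]=P_{ij}-\sigma\delta_{ij}=[e_j,L_ie_*].
\end{gather*}

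Let $\pi:H\to A$ send $e_0,e_i,e_*$ to $1,\beta_i,b$. It is onto, and by (\ref{table}) it carries $L_i$ to multiplication by $\beta_i$. Hence $K=(\ker\pi)^\perp$ is stable under the $L_i$, and the form identifies it with the dual module $A^*$. So $A$ acts faithfully on $K$ by self-adjoint operators. Write $A$ as a product of local algebras $A_\nu$. Their idempotents split $K$ into mutually orthogonal subspaces $K_\nu\simeq A_\nu^*$.

If $K_\nu$ is positive definite, the action of $A_\nu$ is diagonalizable over $\R$, and so $A_\nu=\R$. Since $H$ contains no negative semidefinite plane, at most one $K_\nu$ fails to be positive definite. Thus at most one factor differs from $\R$.

Suppose that this factor has residue field $\C$. By Hensel's lemma it contains an element $\iota$ with $\iota^2=-1$, and $[\iota x,\iota x]=-[x,x]$ on $K_\nu$. The positive and negative indices $n_+$, $n_-$ of $K_\nu$ are therefore equal. Its radical is stable under $\iota$, so it has even dimension $n_0$. As $n_-+n_0\le1$, we get $\dim K_\nu=2$, that is, $A_\nu=\C$.
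\end{proof}

We next show that roots create null directions for $W$. Let
$$N=\big\{(f(\beta_1),\dots,f(\beta_d))\ ;\ f\in A^*,\ f(1)=0\big\}\subset\R^d .$$

\begin{prop}\label{null}
We have $\dim N\ge\min(n(F)-1,d)$, and $W_{ijpq}(0)v_j=0$ for all $v\in N$. If $n(F)\ge d$, then $W$ vanishes on $M_F$.
\end{prop}

\begin{proof}
We may assume $A\ne0$. If $f\mapsto(f(\beta_i))$ is injective on $\{f(1)=0\}$, then $\dim N=n(F)-1$. Otherwise there is an $f$ with $f(1)=f(\beta_i)=0$ and $f(b)=-1$. By (\ref{table}), $f(\beta_i\beta_j)=\delta_{ij}$ and $f(\beta_ib)=0$. The Gram matrix of $1,\beta_1,\dots,\beta_d,b$ for the form $f(xy)$ is then nonsingular. These elements are therefore independent, and $N=\R^d$.

In $A$, formula (\ref{R2}) at $0$ reads $W_{ijpq}(0)\beta_j=Y_{ipq}(0)$. Applying a linear form which vanishes at $1$ gives the second assertion.

Suppose $n(F)\ge d$. Then $N$ contains the hyperplane orthogonal to some unit vector $\xi$. The tensor $W(0)$ is symmetric in $i,j$ and in $p,q$, and by (\ref{sym}) it is invariant under the exchange of the two pairs. Its contraction with $\xi^\perp$ therefore vanishes in each of the four indices, so that
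$$W_{ijpq}(0)=w\,\xi_i\xi_j\xi_p\xi_q .$$
The first identity in (\ref{tr}) gives $w=0$. By Proposition \ref{inv} the base point is arbitrary, and so $W=0$ everywhere.
\end{proof}

\begin{prop}\label{flat}
If $W$ vanishes on $M_F$ and $n(F)\ge1$, then $n(F)=d+2$.
\end{prop}

\begin{proof}
By (\ref{tr}), $Y=0$. In the nonzero algebra $A$, the $Z_q$ vanish and $\ell(m)$ is invertible by (\ref{root}). Hence (\ref{Z1}) gives $\partial_p\sigma_q=0$. Using (\ref{Z1}) again, we see that the polynomials $Z_q$ do not depend on $m$. By (\ref{R2}), $R_i$ is then a polynomial of degree at most two in $m$. It has no constant term, and its other coefficients are the relations (\ref{table}). So these relations generate $J$.

We now check that the operators (\ref{L}) commute. The vector $L_iL_je_0$ is symmetric in $i,j$. For $1\le p\le d$,
$$L_iL_je_p=\big(T_{jpr}T_{iqr}-\delta_{iq}S_{jp}-\delta_{jp}S_{iq}\big)e_q-\big(T_{jpr}P_{ir}-\delta_{jp}\sigma_i\big)e_0-T_{ijp}e_* .$$
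By (\ref{sym}) and $W=Y=0$, the two brackets are equal to
\begin{gather*}
k_{ijpq}-\delta_{ij}S_{pq}-\delta_{ip}S_{jq}-\delta_{iq}S_{jp}-\delta_{jp}S_{iq}-\delta_{jq}S_{ip}-\delta_{pq}S_{ij},\\
(\log\rho)_{ijp}-\delta_{ij}\sigma_p-\delta_{ip}\sigma_j-\delta_{jp}\sigma_i ,
\end{gather*}
which are symmetric in $i,j$. Thus $L_iL_j-L_jL_i$ vanishes on a hyperplane of $H$. It is skew-adjoint for a nondegenerate form, so its rank is even, and it is zero.

The $L_i$ therefore generate a commutative algebra $B$, for which $e_0$ is a cyclic vector. Hence $X\mapsto Xe_0$ is a bijection from $B$ onto $H$. Let $L_*\in B$ satisfy $L_*e_0=e_*$. By (\ref{L}), the elements $L_1,\dots,L_d,L_*$ satisfy (\ref{table}). So $B$ is a quotient of $A$ of dimension $d+2$.
\end{proof}

We can now prove the characterization announced in the introduction.

\begin{theorem}\label{main}
For a NEF $F$ on $\R^d$, the following properties are equivalent:
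\begin{enumerate}
\item $F$ is simple cubic;
\item $n(F)\ge d$;
\item $n(F)=d+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions \ref{null} and \ref{flat} show that 2 and 3 are equivalent.

$1\Rightarrow3$. By Proposition \ref{inv}, we may suppose that $V(m)-\alpha\,m\otimes m$ is affine. Then
$$\omega(m)=\omega(0)+\frac{d+1}{d+2}\,\alpha m,$$
so $\ell=1$ is a root. Moreover $S=\frac\alpha2I$ and $W=0$. Proposition \ref{flat} applies.

$3\Rightarrow1$. The map $\pi$ identifies $H$ with $A$. Put $\tau(x)=[x,1]$. Then $\tau(1)=\tau(\beta_i)=0$, and $\tau(xy)=[x,y]$ has signature $(d+1,1)$. The identity of $A$ corresponds to the $A$-root
$$1+\langle\beta,m\rangle=\rho\,e^{-\langle\omega(0),\theta\rangle}e^{u},\qquad u=\langle\beta,\theta\rangle+b\,k(\theta).$$
Applying $\tau$, we obtain $\tau(e^u)=0$. Hence the linear isomorphism $(\theta,k)\mapsto\langle\beta,\theta\rangle+bk$ from $\R^{d+1}$ onto $A/\R1$ maps the graph of $k$ into
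$$\Sigma=\{u\in A/\R1\ ;\ \tau(e^u)=0\}.$$
It remains to identify $\Sigma$. The local factors of $A$ are mutually orthogonal. A factor other than $\R$ is not positive definite, and if there is one, $\tau$ is positive on the units of the remaining factors. By Theorem \ref{nature} there are three cases.

\emph{Case $A=\R^{d+2}$.} Exactly one coefficient of $\tau$ is negative. After a translation, $\Sigma$ has the equation $e^{u_0}=e^{u_1}+\dots+e^{u_{d+1}}$. Taking representatives with $u_{d+1}=0$, we obtain the graph of the multinomial cumulant function.

\emph{Case $A=\R^d\times\C$.} After a translation, the equation is $e^{u_1}+\dots+e^{u_d}=\Re e^{w}$. For representatives with $w=\ii v$ it becomes
$$-u_d=-\log\Big(\cos v-\sum_{i<d}e^{u_i}\Big).$$
Each connected component of $\Sigma$ is a translate of the graph of the hyperbolic cumulant function.

\emph{Case $A=\R^s\times G$, where $G$ is local with residue field $\R$ and maximal ideal $\mathfrak n\ne0$.} The orthogonal of $\mathfrak n$ in $G$ is an ideal $\R\zeta$ of dimension one. It is a proper ideal, so it lies in $\mathfrak n$, and $\zeta$ is isotropic. By nondegeneracy we may take $\tau(\zeta)=1$. Because of the signature, the form is positive definite on $\mathfrak n/\R\zeta$. Multiplication by an element of $\mathfrak n$ is self-adjoint and nilpotent on this quotient, hence zero. Thus $xy=\tau(xy)\zeta$ for $x,y\in\mathfrak n$. If $\epsilon_1,\dots,\epsilon_j$ is an orthonormal basis of $\mathfrak n\cap\ker\tau$, then $G$ is the algebra $G_j$ with basis $1,\epsilon_1,\dots,\epsilon_j,\zeta$ and relations
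\begin{equation}\label{G}
\epsilon_p\epsilon_q=\delta_{pq}\zeta,\qquad \epsilon_p\zeta=\zeta^2=0 .
\end{equation}
Take representatives whose component in $G$ is $\sum v_p\epsilon_p+w\zeta$. After a translation, $\Sigma$ has the equation
$$-w=\sum_{i\le s}e^{u_i}+\frac12\sum_{p\le j}v_p^2,$$
and is the graph of a Poisson--Gaussian cumulant function.
\end{proof}

Together with Proposition \ref{bayes}, this gives a statement which involves neither complex roots nor multiplicities.

\begin{coro}
If $k'(\Pi^\ell)=\widetilde\Pi^\ell$ for $d$ pairwise non-proportional affine functions $\ell$, then $F$ is simple cubic. The equality never holds for more than $d+2$ such functions.
\end{coro}

When $n(F)=d+2$, Theorem \ref{nature} leaves $d+3$ patterns: all roots are real and simple, or two are conjugate, or one has a multiplicity between $2$ and $d+2$. The preceding proof shows that the pattern determines $\Sigma$ up to an affine map. The patterns therefore label the $d+3$ orbits of simple cubic families considered in \cite{Ha,HL}.

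\section{Examples}

The simplest example is the multinomial family. Put $m_0=1-m_1-\dots-m_d$. Then $m_0=e^{-k}$, $m_i=e^{\theta_i-k}$ and $\det V=m_0m_1\cdots m_d$. The $d+2$ roots are $1,m_0,\dots,m_d$. They correspond to direct sampling and to inverse sampling on each of the $d+1$ categories, and each of them leads to the Dirichlet priors.

Our next examples show that Section 2 gives all the restrictions on the pattern of roots.

\begin{theorem}
Let $n\in\{0,\dots,d-1\}\cup\{d+2\}$. Every pattern of roots of total multiplicity $n$ which is allowed by Theorem \ref{nature} occurs for some NEF on $\R^d$.
\end{theorem}

\begin{proof}
For $n=0$, take the product of positive stable families with $k=-\sum(-\theta_i)^{2/3}$. Then $\det V=C\prod m_i^4$. Along $m=(t,\dots,t)$, $t\to\infty$, every ratio $\ell/\rho$ tends to $0$, since $4d>d+2$. But $\theta$ and $k$ also tend to $0$, so (\ref{root}) cannot hold.

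To the three functions $\Delta$ in (\ref{Delta}) we attach algebras $B$ of dimension $r+1$ and linear maps $u:\R^r\to B$, as follows:
\begin{align*}
B&=\R^{r+1},& u&=(\theta_1,\dots,\theta_r,0),\\
B&=\R^{r-1}\times\C,& u&=(\theta_1,\dots,\theta_{r-1},\ii\theta_r),\\
B&=\R^s\times G_{r-1-s},& u&=\Big(\theta_1,\dots,\theta_s,\ \sum_{s<i<r}\theta_i\epsilon_{i-s}+\theta_r\zeta\Big).
\end{align*}
For $r=0$ we take $\Delta=1$ and $B=\R$. These algebras represent all the allowed patterns of total multiplicity $r+1$.

In each case $1$ and the derivatives $\partial u/\partial\theta_i$ form a basis of $B$, and $\Delta=\tau(e^u)$ for a linear form $\tau$ such that $\tau(xy)$ is nondegenerate. It follows that $e^u/\Delta$ is an affine function of $\Delta'/\Delta$. Moreover, the Gram matrix of $\tau(e^uxy)$ in this basis is the bordered Hessian of $\Delta$, so that
$$\det(\log\Delta)''=\Delta^{-r-1}\det\begin{pmatrix}\Delta&\Delta'^{\,T}\\ \Delta'&\Delta''\end{pmatrix}=C\,\Delta^{-r-1}e^{\operatorname{tr}u}.$$
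Here $\operatorname{tr}u$ is the trace of multiplication by $u$.

Let $q=d-r\ge0$, and let $F$ be the product NEF with
$$k=\sum_{i\le q}\log(1+e^{\theta_i})-\frac{q+1}{2}\log\Delta(\theta_{q+1},\dots,\theta_d).$$
Then $\det V=C\,e^{\langle a,\theta\rangle-2k}\Delta^{-d-2}$ for some $a\in\R^d$. Hence $\ell=e^u/\Delta$ is a $B$-root. The corresponding homomorphism $A\to B$ is onto, since its image contains the $\partial u/\partial\theta_i$.

Suppose $q\ge2$. Normalize each factor separately, so that $V_{ii}=1-m_i^2$ for $i\le q$; in this paragraph repeated indices are not summed. The matrix $S$ is block diagonal, and its first $q$ diagonal entries have a common value $s_0$. For $v\in N$ and distinct $i,j\le q$, Proposition \ref{null} gives
$$0=\sum_pW_{ipii}v_p=-(2+4s_0)v_i,\qquad 0=\sum_pW_{jpji}v_p=-2s_0v_i .$$
So $v_1=\dots=v_q=0$ and $\dim N\le r<d$. By the same proposition $n(F)\le r+1$, and therefore $A\simeq B$. This settles $1\le n\le d-1$.

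If $q=0$, then $\ell=1$ is a root distinct from those supplied by $B$, and so $A\simeq\R\times B$. This gives all the patterns with $n=d+2$ except that of a single root. For the standard Gaussian family, (\ref{root}) shows that $\ell$ extends to an affine function without zeros on $\C^d$. So $\ell=1$ is its only root, and it has multiplicity $d+2$.
\end{proof}

With $d$ roots, the graph of $k$ is an affine image of a piece of one of $d+3$ hypersurfaces. We finally show that with one root fewer, no description by finitely many parameters is possible. We do this by deforming the bivariate normal inverse Gaussian family, whose cumulant function is $-\sqrt{-2\theta_1-\theta_2^2}$.

Let $\mathcal B$ be the space of holomorphic functions $f$ on $\{\Re\zeta>-2\}$ which are real on the real axis and satisfy
$$\|f\|=\sup\,(1+|\zeta|)^2|f(\zeta)|<\infty .$$
It is infinite-dimensional, since it contains $e^{-c\zeta}(\zeta+3)^{-2}$ for every $c\ge0$.

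\begin{theorem}
There is an $\varepsilon_0>0$ such that, for each $d\ge2$, there is an injective map $f\mapsto F_f$ from $\{f\in\mathcal B\,;\ \|f\|<\varepsilon_0\}$ into the set of steep, infinitely divisible NEFs on $\R^d$ with
$$M_F=\{m\,;\ m_i>0\text{ for }i\neq2\},\qquad \det V(m)=m_1^4\prod_{i=3}^dm_i .$$
For $f\ne0$, the family $F_f$ is not simple cubic, and its roots are exactly the $d-1$ functions $m_i$, $i\neq 2$, all simple.
\end{theorem}

\begin{proof}
Put $\varepsilon=\|f\|$. The letter $C$ denotes absolute constants, and $\varepsilon$ is taken small in terms of them. On the convex set $\mathcal D=\{(x,y)\in\C^2\,;\ \Re x\ge|\Im y|-1\}$, define
\begin{gather*}
h=\tfrac12\big(f(x+\ii y)+f(x-\ii y)\big),\qquad U=\tfrac12(y^2-x^2)+h,\qquad g=U_{yy}=-U_{xx},\\
\Psi=U-xU_x=\tfrac12(x^2+y^2)+\chi,\qquad\text{where }\chi=h-xh_x .
\end{gather*}
These functions are even in $y$ and real for real arguments, and $\Psi_x=xg$. By Cauchy's inequalities, $h$ and its derivatives of order at most three are bounded on $\mathcal D$ by $C\varepsilon\gamma$, where
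$$\gamma=(1+|\Im x+\Re y|)^{-2}+(1+|\Im x-\Re y|)^{-2}\le2 .$$
In particular
\begin{equation}\label{est}
|g-1|\le C\varepsilon\gamma\le\tfrac12,\qquad |\chi|+|\chi'|+|\chi''|\le C\varepsilon\gamma\,(1+|x|).
\end{equation}

\emph{Step 1: the function $k$.} For real $y$ and $x>0$, the map $(x,y)\mapsto(t,y)=(-\Psi,y)$ is an analytic diffeomorphism onto the convex set $\Theta_0=\{t<-U(0,y)\}$. Define $k$ on $\Theta_0$ by $k(t,y)=U_x(x,y)$. Differentiating in $x$ and in $y$, we find
\begin{equation}\label{kk}
k_t=\frac1x,\qquad k_y=\frac{U_y}{x},\qquad k_{tt}=\frac1{x^3g},\qquad
\det k''=\frac{-g/x^3}{-xg}=k_t^4 .
\end{equation}
The determinant is computed as the quotient of the Jacobians of $(k_t,k_y)$ and of $(t,y)$ with respect to $(x,y)$. We have to prove that $k$ is a cumulant function.

\emph{Step 2: inversion in $t$.} For $s>0$ and $y\in\C$, let
$$\phi(s,y)=\frac1{2\pi\ii}\int_{\Re x=c}g\,e^{s\Psi}\,dx,\qquad c\ge|\Im y|-1 .$$
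By (\ref{est}) the integrand has Gaussian decay. So $\phi$ does not depend on $c$, and it is entire in $y$.

Let $(t,y)$ belong to $\Omega=\{t+y^2/2<-1\}\subset\Theta_0$, and take $c=0$. For $x=\ii\xi$ we have
$$t+\tfrac12(x^2+y^2)<-(1+\xi^2/2),\qquad |\chi|\le\tfrac12(1+\xi^2/2).$$
This justifies Fubini's theorem below. By Rouch\'e's theorem on large half-discs, it also shows that $t+\Psi$ has exactly one zero in $\Re x>0$, namely the real point $x$ of Step 1. Closing the contour to the right, we get
\begin{equation}\label{lap}
\int_0^\infty e^{ts}\phi(s,y)\,ds=\frac1{2\pi\ii}\int_{\ii\R}\frac{g\,dx}{-t-\Psi}=\frac{g}{\Psi_x}=k_t(t,y).
\end{equation}

\emph{Step 3: inversion in $y$.} For real $y_0$ we use the contour
$$y=y_0+\ii\eta,\qquad x=(|\eta|-1)_++\ii\xi,\qquad(\xi,\eta)\in\R^2,$$
which lies in $\mathcal D$. On it, put $\delta=|x|+|y-y_0|$ and $Q=-\Re\big(x^2+(y-y_0)^2\big)$. Then
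\begin{equation}\label{Q}
Q\ge\xi^2+\min(\eta^2,|\eta|),\qquad 1+|x|\le C(1+Q),\qquad \min(\delta,\delta^2)\le CQ .
\end{equation}
Hence $|g\,e^{s\Psi}|\le2\exp\big(s(y_0^2/2+1-Q/4)\big)$, and $\phi(s,\cdot)$ decays exponentially in vertical strips. The function
$$p(s,z)=\frac1{2\pi\ii}\int_{\Re y=y_0}\phi(s,y)e^{-yz}dy=\frac1{4\pi^2}\iint g\,e^{s\Psi-yz}\,d\xi\,d\eta$$
is therefore independent of $y_0$. It is real and even in $z$, and it decays in $z$ faster than any exponential. Fourier inversion gives
\begin{equation}\label{four}
\phi(s,y)=\int_\R e^{yz}p(s,z)\,dz .
\end{equation}

\emph{Step 4: $p$ is positive.} Put $w=z/s$. For real numbers $y_0$ and $c_0$ to be chosen, define $E$ by
$$\Psi-wy=c_0+\tfrac12\big(x^2+(y-y_0)^2\big)+E .$$
The integral of $e^{s(x^2+(y-y_0)^2)/2}$ over our contour is $2\pi/s$, as one sees by moving $x$ back to the imaginary axis. Thus
$$\Big|4\pi^2e^{-sc_0}p(s,z)-\frac{2\pi}{s}\Big|\le \mathcal E:=\iint\big(|g-1|+s|E|\big)\,e^{s|E|-sQ/2}\,d\xi\,d\eta .$$
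We claim that $y_0$ and $c_0$ can be chosen so that $\mathcal E\le C\varepsilon/s$.

If $s\le1$, take $y_0=w$ and $c_0=-w^2/2$. Then $E=\chi$, so $|E|\le C\varepsilon\gamma(1+Q)$ by (\ref{est}) and (\ref{Q}). The integrand of $\mathcal E$ is at most $C\varepsilon\gamma\, e^{-sQ/8}$. Since $\int\gamma\,d\xi=4$, we obtain
$$\mathcal E\le C\varepsilon\int e^{-s\min(\eta^2,|\eta|)/8}\,d\eta\le C\varepsilon/s .$$

If $s>1$, let $c_0$ be the minimum of the uniformly convex function $U(0,y)-wy$ on $\R$, attained at $y_0$. Then $(0,y_0)$ is a critical point of $\Psi-wy$. So $E$ is the difference between $\chi$ and its first order Taylor polynomial at this point. By (\ref{est}), $|E|\le C\varepsilon\delta^2$ for $\delta\le1$ and $|E|\le C\varepsilon\delta$ for $\delta\ge1$. Hence $|E|\le C\varepsilon Q$, and
$$\mathcal E\le C\varepsilon\iint e^{-sQ/8}\,d\xi\,d\eta\le C\varepsilon\,s^{-1/2}(s^{-1/2}+s^{-1})\le C\varepsilon/s .$$

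This proves the claim. For small $\varepsilon$ we conclude that $p>0$ everywhere, and that for every real $y'$,
\begin{equation}\label{pb}
p(s,z)\le s^{-1}e^{-z^2/(2s)}\quad(s\le1),\qquad p(s,z)\le s^{-1}e^{sU(0,y')-zy'}\quad(s>1).
\end{equation}

\emph{Step 5: the family in the plane.} Let $\Lambda(ds,dz)=s^{-1}p(s,z)\,ds\,dz$ on $s>0$. By (\ref{pb}), $\int(s+z^2)e^{-2s}d\Lambda<\infty$. By (\ref{pb}) again, with $y'$ slightly above and slightly below $y$, the integral
$$\tilde k(t,y)=\int\big(e^{ts+yz}-e^{-2s}(1+yz)\big)d\Lambda=\int\big(e^{ts}\cosh(yz)-e^{-2s}\big)d\Lambda$$
converges on $\Theta_0$. By the L\'evy--Khintchine formula, $\tilde k$ is the cumulant function of an infinitely divisible measure carried by $\{s\ge0\}$.

By (\ref{lap}) and (\ref{four}), $\tilde k_t=k_t$ on $\Omega$, so $k-\tilde k$ depends only on $y$ there. As $t\to-\infty$, $\tilde k_y\to0$ by dominated convergence, and $k_y=U_y/x\to0$. Hence $k-\tilde k$ is constant on $\Omega$, and on $\Theta_0$ by analyticity. Thus $k$ is the cumulant function of an infinitely divisible measure $\mu$. Since $k_t\to\infty$ at the boundary of $\Theta_0$, this set is the whole parameter domain and the family is steep. By (\ref{kk}), its domain of the means is $\{m_1>0\}$.

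\emph{Step 6: conclusion.} Let $F_f$ be generated by
$$\mu(ds,dz)\prod_{i=3}^d\Big(\sum_{j\ge0}\frac{s^j}{j!}\,\delta_j(dx_i)\Big).$$
Its cumulant function is $k\big(\theta_1+\sum_{i\ge3}e^{\theta_i},\theta_2\big)$. It is steep, and it is infinitely divisible because the same construction applies to the convolution powers of $\mu$. We have $m_i=m_1e^{\theta_i}$ for $i\ge3$, which gives the stated domain of the means, and
$$\det V=m_1^4\prod_{i\ge3}m_i=m_1^{d+2}\,e^{\theta_3+\dots+\theta_d}.$$
Therefore the $m_i$ with $i\ne2$ are roots.

By (\ref{kk}), $V_{11}/m_1^3=1/g(x,y)$. The family determines $x=1/m_1$. It also determines $y$, which is the second natural parameter normalized to vanish where $m_2=0$. So it determines $g=1-\Re f''(x+\ii y)$, and hence $f$. This proves injectivity.

Finally, suppose that $F_f$ is simple cubic. Then $V_{11}$ is a polynomial such that $V_{11}/m_1^3$ is bounded on $M_F$. This ratio is therefore constant, and $f=0$. For $f\ne0$, Theorem \ref{main} thus gives $n(F_f)\le d-1$. The $d-1$ roots found above are then the only ones, and they are simple.
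\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} V. Apostolov and D. M. J. Calderbank (2018). The CR geometry of weighted extremal K\"ahler and Sasaki metrics. arXiv:1810.10618.
\bibitem{Br} H. W. Brinkmann (1925). Einstein spaces which are mapped conformally on each other. {\it Math. Ann.} {\bf 94}, 119--145.
\bibitem{CG} A. \v Cap and A. R. Gover (2006). CR-tractors and the Fefferman space. arXiv:math/0611938.
\bibitem{Ca} M. Casalis (1996). The $2d+4$ simple quadratic natural exponential families on $\R^d$. {\it Ann. Statist.} {\bf 24}, 1828--1854.
\bibitem{CV} G. Consonni and P. Veronese (1992). Conjugate priors for exponential families having quadratic variance functions. {\it J. Amer. Statist. Assoc.} {\bf 87}, 1123--1127.
\bibitem{DY} P. Diaconis and D. Ylvisaker (1979). Conjugate priors for exponential families. {\it Ann. Statist.} {\bf 7}, 269--281.
\bibitem{HH1} M. Hamza and A. Hassairi (2011). New characterizations of the Letac--Mora class of real cubic natural exponential families. arXiv:1108.2788.
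\bibitem{HH2} M. Hamza and A. Hassairi (2012). Bayesian approach to cubic natural exponential families. arXiv:1211.2299.
\bibitem{Ha} A. Hassairi (1992). La classification des familles exponentielles naturelles sur $\R^n$ par l'action du groupe lin\'eaire de $\R^{n+1}$. {\it C. R. Acad. Sci. Paris} {\bf 315}, 207--210.
\bibitem{HL} A. Hassairi and G. Letac (2025). Simple cubic variance functions on $\R^n$, Part one. arXiv:2512.19303.
\bibitem{HZ} A. Hassairi and M. Zarai (2006). Characterization of the simple cubic multivariate exponential families. {\it J. Funct. Anal.} {\bf 235}, 69--89.
\bibitem{Jo} K. J\"orgens (1954). \"Uber die L\"osungen der Differentialgleichung $rt-s^2=1$. {\it Math. Ann.} {\bf 127}, 130--134.
\bibitem{KM} C. C. Kokonendji and A. Masmoudi (2006). A characterization of Poisson--Gaussian families by generalized variance. {\it Bernoulli} {\bf 12}, 371--379.
\bibitem{LM} G. Letac and M. Mora (1990). Natural real exponential families with cubic variance functions. {\it Ann. Statist.} {\bf 18}, 1--37.
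\bibitem{Mo} C. N. Morris (1982). Natural exponential families with quadratic variance functions. {\it Ann. Statist.} {\bf 10}, 65--80.
\end{thebibliography}

\end{document}
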